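\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,csquotes}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{claim}{Claim}

\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Swap}{\texttt{SWAP}}
\newcommand{\Commit}{\texttt{COMMIT}}

\title{Equitable Dialogue without the Protected Attribute:\\ Tight Bounds for Editing Replies Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
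A dialogue system is seldom told the protected group of its user, and it cannot take back what it has said. We ask how many of its $T$ replies must be edited to make its language equitable under these conditions. Take any $k$ groups with known behavior, which may depend arbitrarily on the dialogue history, and any goal distribution over reply sequences. We prove that one attribute-blind editor gives every reply sequence its goal probability, up to a factor $1\pm\epsilon$, in every group. This controls the parity gap of all scores of the replies at once. In expectation, the editor makes at most $\sqrt{kT\ln(16/\epsilon)/2}$ more edits than an attribute-aware, turn-by-turn repair would make on the same histories. For $\epsilon\le 1/100$, this excess (capped at $T$) is optimal in the worst case, up to a constant factor. Exact parity can require $\Omega(T)$ edits with only two groups. When group behavior is unknown, we learn an editor for any finite family of scores from imbalanced, attribute-labeled dialogues, with no approximation error in the parity gap. Training is interactive in general, and a static corpus suffices if edits do not affect later drafts. We also obtain exact parity for fixed scores against all users, and for all scores in a log-linear model with integer features. Our guarantees concern edits and data, and do not bound running time.
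\end{abstract}

\section{Introduction}
\label{sec:intro}
Dialogue systems respond to the way people talk, and groups of people talk differently. A system can therefore be less polite or less encouraging to one group without ever being given a protected attribute \citep{liu2020}. \citet{sicilia2023} formalize the desired behavior as \textit{score parity}: a score of the dialogue should have the same mean in every group. They bound the parity gap of a learned model by its training error plus a sampling term, both divided by the share of the rarest group.

That bound concerns one score, and it is useful only if the model already fits well. The aim behind it is broader: the system's use of language should not depend on the protected attribute in \textit{any} respect. A system can meet this aim by ignoring its user and reading from a script. So, the question is how much of a good generator's output must be given up.

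We study this question with an \textit{editor} that sees each drafted reply, decides at once whether to rewrite it, and is never told the attribute. Our contributions are as follows:
\begin{enumerate}[leftmargin=*,nolistsep]
\item For any fixed scores of the replies, we obtain exact parity against all users. The number of edits is governed by the entropy of the scores and the quality of a forecaster (Thm.~\ref{thm:commit}).
\item For any $k$ known groups, we obtain $\epsilon$-parity for all scores of the replies at once. This costs $O(\sqrt{kT\ln(2/\epsilon)})$ edits beyond an attribute-aware, turn-by-turn baseline (Thm.~\ref{thm:main}). It is our main result.
\item For unknown groups, we learn such an editor for a finite family of scores from biased, labeled training dialogues (Thm.~\ref{thm:learn}). We also treat a log-linear continuum of users (Thm.~\ref{thm:loglinear}).
\item We prove that the worst-case dependence of the main result on $T$, $k$ and $\epsilon\le 1/100$ is optimal (Thm.~\ref{thm:lower}).
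\end{enumerate}

Loosely, the difficulty is that the editor learns about the user from the same drafts whose differences it must remove. By the time it has inferred the group, its replies may have revealed the group. Our approach fixes the outcome of an audit in advance. The editor privately draws the value that a score will take, and then steers the replies to that value. No user can influence the draw. Doing this for every score would amount to reading from a script. However, any randomized audit of $k$ groups reduces to one score per group, and the minimax theorem then supplies a single editor that passes every audit.

In what follows, \S~\ref{sec:background} gives the model and related work, \S~\ref{sec:theory} gives the editors, \S~\ref{sec:lower} gives lower bounds, and \S~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{sec:proofs}.

\section{Background and Related Work}
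\label{sec:background}
\subsection{Online Editing for Dialogue}
\label{sec:model}
Logarithms are natural unless marked. We write $\TV$ for total variation distance, $\KL$ for relative entropy and $\Ent$ for Shannon entropy.

\paragraph{Drafts and Edits} A dialogue has $T$ rounds. Each system reply has a \textbf{style} in a finite set $\Y$. A style may be a sentiment level, a question type, or the whole text of the reply. None of our bounds depends on $|\Y|$. In round $t$, the user speaks and a generator drafts a reply of style $Z_t$. An \textbf{editor} then chooses $Y_t\in\Y$ using $Z_{\le t}$, $Y_{<t}$ and private randomness. If $Y_t=Z_t$, the draft is sent. Otherwise, it is rewritten in style $Y_t$. We write $Y=(Y_1,\dots,Y_T)$, and $N=|\{t:Y_t\ne Z_t\}|$ for the number of edits.

\paragraph{Draft Processes} The user and the generator together form a \textbf{draft process} $q$. Given the past, including the editor's private randomness, $Z_t$ has law
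\begin{equation}
q_t=q(\cdot\mid Z_{<t},Y_{<t}).
\end{equation}
The dependence on the past is arbitrary. User messages and hidden states are averaged out, so $q$ can describe one person or a whole group. We write $\Pp_q$ for the law of $Y$ under the editor being discussed, and $\E_q$ for expectations. We call $q$
\begin{itemize}[leftmargin=*,nolistsep]
\item \textbf{reply-driven} if $q_t$ depends only on $Y_{<t}$;
\item \textbf{non-reactive} if $q_t$ depends only on $Z_{<t}$, so that $q$ is simply a law on $\Y^T$;
\item \textbf{independent} if $q_t$ depends only on $t$.
\end{itemize}
An editor is \textbf{blind} if the same editor is used for every group.

\paragraph{Goal Distribution} The \textbf{goal} $\G$ is any distribution on $\Y^T$, known to the editor. It describes how the system should speak to everyone. We write $\G_t=\G(\cdot\mid Y_{<t})$. All editors we construct stay in the support of $\G$. Every object may also depend on a visible context, such as an image, which we suppress.

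\paragraph{Attribute-Aware Baselines} Some edits are needed even when the group is known. A repair that knows $q$ and converts $q_t$ to $\G_t$ edits with probability $\TV(q_t,\G_t)$. Our \textbf{baseline} sums these probabilities along the dialogue actually held:
\begin{equation}
B(q)=\E_q\sum_{t=1}^T\TV(q_t,\G_t).
\end{equation}
For example, if drafts are within $\gamma$ of the goal after every history, then $B(q)\le\gamma T$. In general, $B(q)$ depends on the editor through the histories visited. We also let $\Opt(q)$ be the least value of $\E_q[N]$ among editors that know $q$ and achieve $\Pp_q=\G$.

\begin{lemma}
\label{lem:opt}
If $q$ is reply-driven, then $\Opt(q)=\E_{Y\sim\G}\sum_t\TV(q_t,\G_t)$.
\end{lemma}

So, for reply-driven $q$, we have $B(q)\le c\cdot\Opt(q)$ whenever $\Pp_q\le c\,\G$ pointwise. If $q$ is independent and $\G$ is a product distribution, then $B(q)=\Opt(q)$. For general $q$, comparison with $\Opt$ at our rates is impossible (Prop.~\ref{prop:memory}).

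\paragraph{Forecasters} A \textbf{forecaster} $\hat q$ is a draft process known to the editor, such as a model fitted to a corpus. Its excess log loss on $q$, again along the dialogue actually held, is
\begin{equation}
L(q)=\E_q\sum_{t=1}^T\KL(q_t\,\|\,\hat q_t).
\end{equation}

\subsection{Related Works on Equity}
Our starting point is the theory of \citet{sicilia2023}, which builds on \citet{sicilia2022}. They study which generator to select. We take the generator as given and study how little of its output must change. In classification, features or predictions are commonly repaired by transporting each group to a shared distribution, using the attribute \citep{feldman2015,gordaliza2019}. Withholding the attribute can be costly \citep{lipton2018}. In generation, distributional targets have been pursued through fine-tuning \citep{khalifa2021} and post-processing of black-box samples \citep{jiang2026}.

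Making an output nearly independent of a latent attribute is also a privacy problem. Pufferfish privacy \citep{kifer2014,song2017} uses a likelihood-ratio requirement like ours, and \citet{rassouli2021} study exact independence. To our knowledge, these literatures do not determine how many online edits are needed to hide an attribute of an arbitrary interactive process.

We use several known tools. The edit bound in Thm.~\ref{thm:commit} extends the sequential coupling of \citet{marton1986} to an unknown source. Steering a known process into an event with few online changes is studied by \citet{etesami2020}, and conditioning generation on a future property is the basis of \citet{yang2021}. Our one-step rule is the maximal coupling used in speculative decoding \citep{leviathan2023}. Games between a learner and an auditor are standard in fair classification \citep{agarwal2018,kearns2018}. The invariance argument in Thm.~\ref{thm:loglinear} adapts conditioning on sufficient statistics from \citet{oreilly1973} and \citet{vovk2005}. What is new here is the use of advance commitment as a best response to every audit, the resulting guarantees for all scores, and the matching lower bound.

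\section{Achieving Equity by Editing}
\label{sec:theory}
\subsection{Formal Definitions for Equity}
Let the protected attribute take values $a\in\{1,\dots,k\}$, with draft processes $q^1,\dots,q^k$. We abbreviate $\Pp_{q^a}$ and $\E_{q^a}$ to $\Pp_a$ and $\E_a$.

\begin{defn}
(Parity Gap) For a score $s:\Y^T\to[0,1]$, the \textbf{parity gap} is
\begin{equation}
\Delta(s)=\max_{a,b}\big|\E_a[s(Y)]-\E_b[s(Y)]\big|.
\end{equation}
\end{defn}

\begin{defn}
(Uniform Parity) An editor has \textbf{$\epsilon$-uniform parity} with goal $\G$ if
\begin{equation}
(1-\epsilon)\,\G(y)\le\Pp_a(y)\le(1+\epsilon)\,\G(y)\qquad\text{for all }a\text{ and all }y\in\Y^T.
\end{equation}
\end{defn}

\paragraph{Comparison to Score Parity} Uniform parity gives $\TV(\Pp_a,\G)\le\epsilon/2$, and hence $\Delta(s)\le\epsilon$ for every score. It also protects the long tail. However rare a pattern of replies is, its rates in two groups differ by a factor of at most $(1+\epsilon)/(1-\epsilon)$. By linearity, the guarantee extends to every population that mixes the $k$ groups, in any proportions.

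\subsection{Exact Parity for Fixed Scores}
\paragraph{One Round} For distributions $\hat p,p$ on $\Y$, the rule $\Swap(\hat p\to p)$ keeps a draft $z$ with probability $\min\{1,p(z)/\hat p(z)\}$. Otherwise, it draws a style with probability proportional to $(p-\hat p)_+$. If $\hat p(z)=0$, it draws from $p$.

\paragraph{The \texttt{COMMIT} Editor} Let $\sigma$ be any function on $\Y^T$, such as a vector of scores. Write $\Ent_\G(\sigma)$ for its entropy under $\G$. Given a forecaster $\hat q$, the editor $\Commit(\sigma)$ acts as follows.
\begin{enumerate}[leftmargin=*,nolistsep]
\item Before the dialogue, privately draw $W$ from the law of $\sigma$ under $\G$.
\item In round $t$, apply $\Swap(\hat q_t\to p_t)$ to $Z_t$, where $p_t=\G(\cdot\mid Y_{<t},\,\sigma=W)$.
\end{enumerate}

\begin{theorem}
\label{thm:commit}
Fix any $\G$, $\sigma$ and $\hat q$. Under $\Commit(\sigma)$, for every draft process $q$, the law of $\sigma(Y)$ is exactly its law under $\G$, and
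\begin{equation}
\E_q[N]\le B(q)+\sqrt{\tfrac{T}{2}\big(\Ent_\G(\sigma)+L(q)\big)}.
\end{equation}
\end{theorem}

\paragraph{Takeaways} For $M$ binary scores, $\Ent_\G(\sigma)\le M\ln2$. Their parity gaps are zero for every protected attribute, including attributes absent from the training data. The attribute-dependent scores of \citet{sicilia2023} are covered when they depend on the dialogue only through $Y$. Take $\sigma=(s(\cdot,0),s(\cdot,1))$, and let $\G$ be an equitable goal in their sense, conditioned on the context. If contexts have the same law given the attribute as in that goal, its parity is inherited exactly. In short:
\begin{displayquote}
\textit{For committed scores, a poor model of the user costs edits and leaves parity intact.}
\end{displayquote}

\subsection{Parity for All Scores at Once}
Committing to every score means taking $\sigma(y)=y$, whose entropy typically grows linearly in $T$. Our main result shows that a suitable \textit{random} commitment of entropy $O(k\ln(2/\epsilon))$ is enough.

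\begin{theorem}
\label{thm:main}
Let $q^1,\dots,q^k$ be any known draft processes, let $\G$ be any goal, and let $\epsilon\in(0,1)$. There is a blind editor with $\epsilon$-uniform parity such that, for every group $a$,
\begin{equation}
\E_a[N]\le\underbrace{B(q^a)}_{\text{aware repair}}+\underbrace{\sqrt{\tfrac12\,kT\ln(16/\epsilon)}}_{\text{price of blindness}}.
\end{equation}
If $q^a$ is reply-driven, then $B(q^a)\le(1+\epsilon)\Opt(q^a)$.
\end{theorem}

\paragraph{Takeaways} The groups need not be stationary, forgetful, similar to each other, or identifiable from one dialogue. For fixed $k$, the fraction of replies spent on blindness tends to zero, even when $\epsilon$ is as small as $e^{-\sqrt T}$.
\begin{displayquote}
\textit{In a long dialogue with few known groups, an editor can equalize every score of the replies for little more than the cost of aware, turn-by-turn repair.}
\end{displayquote}

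\subsection{Learning an Editor from Biased Data}
Now suppose the $k$ draft processes are unknown. In each of $m$ training dialogues, the learner chooses an editor. A group is then drawn independently, with probabilities $\beta_1,\dots,\beta_k$, and the learner sees the edited dialogue and its group label. A lower bound $0<\beta\le\min_a\beta_a$ is known. If drafts are non-reactive, a static labeled corpus of unedited dialogues is enough, because any editor can be replayed on it.

\begin{theorem}
\label{thm:learn}
Fix a goal $\G$, a forecaster $\hat q$, a finite family of scores $\Sc$, and $\epsilon,\delta\in(0,1)$. For arbitrary unknown $q^1,\dots,q^k$, one can learn a blind editor from $m$ training dialogues such that, with probability at least $1-\delta$,
\begin{equation}
\max_{s\in\Sc}\Delta(s)\le2\epsilon+8\sqrt{\frac{\ln(4k|\Sc|/\delta)}{\beta m}}.
\end{equation}
For every outcome of training and every draft process $q$, this editor satisfies
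\begin{equation}
\E_q[N]\le B(q)+\sqrt{\tfrac T2\big(k\ln(2/\epsilon)+L(q)\big)}.
\end{equation}
\end{theorem}

\paragraph{Equity from Biased Data} The gap bound of \citet{sicilia2023} for a model class $\Theta$ is of order $\beta^{-1}\big(\text{training error}+\sqrt{\ln(|\Theta|/\delta)/m}\big)$. Their setting differs from ours: it permits scores of the whole dialogue and makes no edits. For scores of the replies, editing removes the training error from the gap and improves $1/\beta$ to $1/\sqrt\beta$. The number of scores enters the data requirement only logarithmically, and it does not appear in the edit bound.

\paragraph{Data Efficiency} The forecaster can be fitted to a separate biased corpus without attribute labels.

\begin{prop}
\label{prop:forecast}
Suppose the groups are non-reactive. Let $\Hh=\sum_a\beta_aq^a$, let $\Theta$ be a finite set of laws on $\Y^T$, and suppose $\xi=\min_{P\in\Theta}\KL(\Hh\|P)$ is finite. From $m$ i.i.d.\ draws of $\Hh$, one can fit a forecaster such that, for every $a$, in expectation over the draws,
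\begin{equation}
L(q^a)\le\ln\frac{e}{\beta_a}+\frac1{\beta_a}\Big(\xi+\frac{\ln|\Theta|}{m+1}\Big).
\end{equation}
\end{prop}

So, with a well-specified class and $m\ge\ln|\Theta|/\beta_a$, under-representation adds only $O(\sqrt{T\ln(e/\beta_a)})$ edits for group $a$.

\subsection{Equity across a Continuum of Users}
Intersecting attributes can create very many groups. When users differ through a few traits, the number of traits can replace $k$. A \textbf{log-linear family} of dimension $d$ consists of the reply-driven processes
\begin{equation}
q^u(z\mid y_{<t})\propto q^0(z\mid y_{<t})\exp\langle u,\phi(z,y_{<t})\rangle,\qquad u\in\mathbb R^d.
\end{equation}
The base process $q^0$ and the features $\phi$ are known, and the user's traits $u$ are unknown.

\begin{theorem}
\label{thm:loglinear}
Fix a log-linear family and any goal $\G$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nolistsep]
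\item If $\phi$ takes values in $\{-K,\dots,K\}^d$, one blind editor achieves $\Pp_{q^u}=\G$ for every $u\in\mathbb R^d$, with
\begin{equation}
\label{eqn:loglinear}
\E_{q^u}[N]\le\Opt(q^u)+\sqrt{\tfrac12\,dT\ln(2KT+1)}.
\end{equation}
\item If $\phi$ takes values in $[-1,1]^d$, then for any $R>0$ and $\epsilon\in(0,1)$, one blind editor achieves $\TV(\Pp_{q^u},\G)\le\epsilon/2$ for all $\|u\|_1\le R$. For these $u$, Eq.~\eqref{eqn:loglinear} holds with $K=\lceil2RT^2/\epsilon\rceil$ and one additional edit.
\end{enumerate}
\end{theorem}

\section{Limits on Equity by Editing}
\label{sec:lower}
One construction gives lower bounds for Thms.~\ref{thm:commit}, \ref{thm:main} and \ref{thm:loglinear}(b). It asks only for small parity gaps, so an editor cannot escape it by choosing another goal.

\begin{theorem}
\label{thm:lower}
Let $\Y=\{-1,1\}$ and let $\G$ be uniform. Take integers $k\ge2$, $J\ge1$ and $1\le M\le\min\{T,(k-1)J\}$. There are $M$ binary scores and $k$ independent draft processes, with $q^1=\G$ and $\Opt(q^a)\le\sqrt{T/M}/18$ for all $a$, such that every blind editor with $\Delta(s)\le10^{-J-1}$ on these scores has
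\begin{equation}
\E_1[N]\ge\sqrt{MT}/36.
\end{equation}
The processes lie in a log-linear family of dimension $k-1$, with features in $[-1,1]^{k-1}$ and $\|u\|_1\le1$.
\end{theorem}

Notice that $B(q^1)=\Opt(q^1)=0$. These edits fall on the group whose drafts already follow the goal.

\paragraph{The main bound is tight in all three parameters.} For $\epsilon\le1/100$, take $J=\lfloor\log_{10}(1/\epsilon)\rfloor-1$ and the largest allowed $M$. Then $J\ge\frac13\log_{10}(1/\epsilon)$, so $(k-1)J\ge k\ln(1/\epsilon)/14$. Any blind editor with all gaps at most $\epsilon$ therefore has
\begin{equation}
\E_1[N]-B(q^1)\ge\tfrac1{140}\min\big\{T,\sqrt{kT\ln(1/\epsilon)}\big\}.
\end{equation}
Since $N\le T$, this matches Thm.~\ref{thm:main} up to a constant factor. With $k=d+1$, it also matches Thm.~\ref{thm:loglinear}(b) for $R=1$ and $\epsilon\le\min\{1/T,1/100\}$.

\paragraph{Exact parity for all scores can be expensive.} Take $k=2$ and $J=M$. Exact parity on $M$ binary scores needs $\sqrt{MT}/36$ edits. This matches Thm.~\ref{thm:commit}, since a mixture forecaster for two groups has $L\le\ln2$. At $M=T$, a blind editor needs $T/36$ edits, while an aware editor needs at most $1/18$ in expectation.

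\paragraph{Inferring the group and then repairing is not enough.} Running $\Commit$ with a constant $\sigma$ and a Bayesian mixture forecaster costs at most $\sqrt{T\ln(k)/2}$ extra edits. For large $k\le T$, this is below the lower bound, so that editor must leave a gap above $1/100$. Predicting the drafts of $k$ groups has a price governed by $\ln k$, whereas equalizing them has a price governed by $k$.

\paragraph{Hidden memory requires the baseline $B$.} Finally, $\Opt$ cannot replace $B$ for arbitrary draft processes.

\begin{prop}
\label{prop:memory}
For $T\ge2$, there are a goal, a score $s$, and two non-reactive groups with $\Opt(q^a)\le1$, such that every blind editor with $\Delta(s)\le1/T$ has $\max_a\E_a[N]\ge T/4$.
\end{prop}

\section{Conclusions}
\label{sec:conclusion}
We determined the worst-case cost of making all scores of a system's replies equitable across $k$ known groups, without access to the attribute. For $\epsilon\le1/100$, it is $\Theta(\min\{T,\sqrt{kT\ln(1/\epsilon)}\})$ edits beyond aware, turn-by-turn repair. The same method learns equitable editors from biased training dialogues, and it moves the effect of modeling error from the parity gap to the number of edits.

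\section*{Limitations}
Our scores depend only on the styles of the system's replies. They do not cover outcomes that the user controls, such as task success. We assume a reply can be rewritten in any requested style, and we count all edits equally. The baseline $B$ can be large, and the extra edits are a small fraction only in long dialogues. Our editors need conditional probabilities under $\G$, and Thm.~\ref{thm:main} solves a very large finite game. We do not give efficient general implementations, and we report no experiments. We also do not know whether Thm.~\ref{thm:loglinear} extends to features that depend on past drafts.

\section*{Ethics Statement}
An editor that is not given the attribute may still infer it internally. Uniform parity also removes helpful differences between groups, such as adaptation for accessibility. The styles and the goal should therefore be chosen with the people affected.

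\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The One-Round Rule and Proof of Lemma~\ref{lem:opt}}
\begin{claim}
The rule $\Swap(\hat p\to p)$ has the following properties.
\begin{itemize}[leftmargin=*,nolistsep]
\item \textbf{(S1)} Its output always lies in the support of $p$.
\item \textbf{(S2)} If the input has law $\hat p$, the output has law $p$ and the edit probability is $\TV(\hat p,p)$.
\item \textbf{(S3)} If the input has law $\mu\ll\hat p$ and the output has law $r$, then the edit probability is at most $\TV(\mu,r)$, and $\KL(r\|p)\le\KL(\mu\|\hat p)$.
\end{itemize}
\end{claim}
\begin{proof}
(S1) is immediate. For (S2), the mass kept at $z$ is $\min\{\hat p(z),p(z)\}$. The remaining mass is $\TV(\hat p,p)$, and it is distributed as $(p-\hat p)_+$.

For (S3), let $U=\{z:\hat p(z)>p(z)\}$. Every edit starts in $U$ and ends outside $U$. So, the edit probability is $\mu(U)-r(U)\le\TV(\mu,r)$. The rule is a Markov kernel taking $\mu$ to $r$ and $\hat p$ to $p$, so the last assertion is the data processing inequality.
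\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Suppose $\Pp_q=\G$. Given $Y_{<t}$, the draft has law $q_t$, since $q$ is reply-driven, and the reply has law $\G_t$. They therefore differ with probability at least $\TV(q_t,\G_t)$. Summing gives the lower bound. By (S2), applying $\Swap(q_t\to\G_t)$ in every round attains it.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:commit}}
\begin{claim}
Under $\Commit(\sigma)$, we always have $\G(Y)>0$ and $\sigma(Y)=W$. Moreover, $\E_q[N]\le B(q)+\sqrt{T(\Ent_\G(\sigma)+L(q))/2}$.
\end{claim}
\begin{proof}
By (S1) and induction on $t$, the sequences that extend $Y_{\le t}$ and satisfy $\sigma=W$ have positive probability under $\G$. So, every $p_t$ is defined, and at $t=T$ we obtain $\G(Y)>0$ and $\sigma(Y)=W$. The law of $W$ does not depend on $q$. This proves the first part of the theorem.

For the edit bound, we may assume $L(q)<\infty$, so $q_t\ll\hat q_t$ almost surely. Let $r_t$ be the law of $Y_t$ given $(W,Z_{<t},Y_{<t})$. By (S3) and the triangle inequality,
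\begin{equation}
\label{eqn:triangle}
\E_q[N]\le\E_q\sum_t\TV(q_t,r_t)\le B(q)+\E_q\sum_t\TV(r_t,\G_t).
\end{equation}
Next,
\begin{equation}
\E_q\sum_t\KL(r_t\|\G_t)=\E_q\sum_t\KL(r_t\|p_t)+\E_q\ln\prod_t\frac{p_t(Y_t)}{\G_t(Y_t)}.
\end{equation}
The first term is at most $L(q)$ by (S3). The product in the second term equals
\begin{equation}
\frac{\G(Y\mid\sigma=W)}{\G(Y)}=\frac1{\G(\sigma=W)},
\end{equation}
so that term is exactly $\Ent_\G(\sigma)$. By Pinsker's inequality and Cauchy--Schwarz, the last sum in Eq.~\eqref{eqn:triangle} has expectation at most $\sqrt{T(L(q)+\Ent_\G(\sigma))/2}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
\begin{claim}
There are a forecaster with $L(q^a)\le\ln k$ for all $a$, and a distribution over functions $\sigma$ with $\Ent_\G(\sigma)\le k\ln(4e/\epsilon)$, such that drawing $\sigma$ and running $\Commit(\sigma)$ has $\epsilon$-uniform parity.
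\end{claim}
\begin{proof}
\textit{Forecaster.} Let $\hat q_t$ be the mixture of $q^1_t,\dots,q^k_t$ with weights proportional to $\prod_{i<t}q^b_i(Z_i)$. Define it arbitrarily if all weights vanish, which has probability zero under each group. Then
\begin{equation}
\prod_t\hat q_t(Z_t)=\frac1k\sum_b\prod_tq^b_t(Z_t)\ge\frac1k\prod_tq^a_t(Z_t).
\end{equation}
Taking logarithms and expectations gives $L(q^a)\le\ln k$ under any editor.

\textit{An entropy bound.} Let $V$ be integer-valued with $\E|V|\le v$, where $v>0$. The function $j\mapsto(2v+1)^{-1}(v/(v+1))^{|j|}$ is a probability distribution on $\mathbb Z$. Entropy is at most cross-entropy, so
\begin{equation}
\label{eqn:entropy}
\Ent(V)\le\ln(2v+1)+v\ln(1+1/v)\le1+\ln(2v+1).
\end{equation}

\textit{The game.} Let $\Omega$ be the support of $\G$. The editor $\Commit(\sigma)$ depends only on the partition of $\Omega$ induced by $\sigma$. Write $\Pp_a^\sigma$ for its output law in group $a$, which is supported on $\Omega$. Consider the following finite zero-sum game. The editor chooses a partition with $\Ent_\G(\sigma)\le k\ln(4e/\epsilon)$. An auditor chooses a group $a$, a sequence $y\in\Omega$ and a sign, and receives
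\begin{equation}
\pm\big(\Pp_a^\sigma(y)/\G(y)-1\big).
\end{equation}

Fix a mixed strategy of the auditor. Let $\lambda_a(y)$ be the probability of $(a,y,+)$ minus that of $(a,y,-)$. Define
\begin{equation}
w_a=\sum_{y\in\Omega}|\lambda_a(y)|,\qquad s_a(y)=\frac{\lambda_a(y)}{w_a\,\G(y)},
\end{equation}
with $s_a=0$ if $w_a=0$. Then $\sum_aw_a\le1$ and $\E_\G|s_a|\le1$. The auditor's expected payoff against $\sigma$ is
\begin{equation}
\label{eqn:payoff}
\sum_aw_a\big(\E_{\Pp_a^\sigma}[s_a]-\E_\G[s_a]\big).
\end{equation}

\textit{The editor's response.} Let $V_a(y)$ be a nearest integer to $s_a(y)/\epsilon$, and take $\sigma=(V_1,\dots,V_k)$. The functions $s_a$ may take very large values, but $\E_\G|V_a|\le1/\epsilon+1/2$. By Eq.~\eqref{eqn:entropy} and subadditivity of entropy,
\begin{equation}
\Ent_\G(\sigma)\le k\big(1+\ln(2/\epsilon+2)\big)\le k\ln(4e/\epsilon).
\end{equation}
So, this response is allowed. By Thm.~\ref{thm:commit}, $V_a$ has the same law under $\Pp_a^\sigma$ as under $\G$. Since $|s_a-\epsilon V_a|\le\epsilon/2$, each difference in Eq.~\eqref{eqn:payoff} is at most $\epsilon$.

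Thus, every mixed strategy of the auditor has a response with payoff at most $\epsilon$. By von Neumann's minimax theorem for finite games, one distribution over allowed partitions holds every choice $(a,y,\pm)$ to expected payoff at most $\epsilon$. For the resulting editor, $|\Pp_a(y)/\G(y)-1|\le\epsilon$ on $\Omega$, and $\Pp_a$ vanishes outside $\Omega$.
\end{proof}

To finish the proof of the theorem, average the edit bound of Thm.~\ref{thm:commit} over $\sigma$. The baselines average to the baseline of the mixed editor. Since $\ln k\le k/e$ and $4e^{1+1/e}<16$,
\begin{equation}
\Ent_\G(\sigma)+L(q^a)\le k\ln(4e/\epsilon)+\ln k\le k\ln(16/\epsilon).
\end{equation}
The assertion for reply-driven groups follows from Lemma~\ref{lem:opt} and $\Pp_a\le(1+\epsilon)\G$.\qed

\subsection{Proof of Thm.~\ref{thm:learn}}
Let $\ell=\ln(4k|\Sc|/\delta)$ and $\eta=\sqrt{\ell/(\beta m)}$. The gap bound follows from the next claim by the triangle inequality.

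\begin{claim}
There is a learned editor that always satisfies the edit bound of the theorem and, with probability at least $1-\delta$, has $|\E_a[s]-\E_\G[s]|\le\epsilon+4\eta$ for all $a$ and $s\in\Sc$.
\end{claim}
\begin{proof}
\textit{Algorithm.} We let the auditor use multiplicative weights \citep{freund1999}. Put $\Sc'=\Sc\cup\{1-s:s\in\Sc\}$. Let $A_i$ and $Y^i$ be the group and reply sequence in training dialogue $i$, and set
\begin{equation}
x_{a,i}(s)=\mathbf 1\{A_i=a\}\big(s(Y^i)-\E_\G[s]\big)\in[-1,1].
\end{equation}
Before dialogue $i$, form the distribution $\pi_{a,i}(s)\propto\exp(\eta\sum_{j<i}x_{a,j}(s))$ on $\Sc'$ for each $a$. Let $\bar s_{a,i}=\sum_s\pi_{a,i}(s)\,s$. In dialogue $i$, run $\Commit(\sigma_i)$ with
\begin{equation}
\sigma_i=\big(\lfloor\bar s_{1,i}/\epsilon\rfloor,\dots,\lfloor\bar s_{k,i}/\epsilon\rfloor\big).
\end{equation}
In each new dialogue, the learned editor draws $i$ uniformly from $\{1,\dots,m\}$ and runs $\Commit(\sigma_i)$.

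\textit{Edits.} Each $\sigma_i$ takes at most $(2/\epsilon)^k$ values. Averaging Thm.~\ref{thm:commit} over $i$ and using concavity of the square root gives the edit bound.

\textit{Parity.} We may assume $\eta\le1$, since otherwise the bound is trivial. Fix $a$, and let $g_i(s)=\E_{\Pp_a^{\sigma_i}}[s]-\E_\G[s]$. By Thm.~\ref{thm:commit}, $\lfloor\bar s_{a,i}/\epsilon\rfloor$ has its goal law under $\Pp_a^{\sigma_i}$. Hence
\begin{equation}
\label{eqn:response}
\sum_s\pi_{a,i}(s)\,g_i(s)\le\epsilon.
\end{equation}
Given the earlier dialogues, $x_{a,i}(s)$ has mean $\beta_ag_i(s)$ and second moment at most $\beta_a$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}
\label{eqn:mgf}
\E\big[e^{\pm\eta x_{a,i}(s)}\mid\text{earlier dialogues}\big]\le1\pm\eta\beta_ag_i(s)+\eta^2\beta_a.
\end{equation}

Let $\Phi_i=\sum_{s\in\Sc'}\exp(\eta\sum_{j\le i}x_{a,j}(s))$. Eqs.~\eqref{eqn:response} and \eqref{eqn:mgf} give $\E[\Phi_m]\le|\Sc'|\exp(m\beta_a(\eta\epsilon+\eta^2))$. By Markov's inequality, with probability at least $1-\delta/(2k)$,
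\begin{equation}
\sum_ix_{a,i}(s)\le m\beta_a(\epsilon+\eta)+\ell/\eta\qquad\text{for all }s\in\Sc'.
\end{equation}
By Eq.~\eqref{eqn:mgf} with the negative sign, $\exp\sum_{j\le i}\big(\eta\beta_ag_j(s)-\eta x_{a,j}(s)-\eta^2\beta_a\big)$ is a supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/(2k)$,
\begin{equation}
\beta_a\sum_ig_i(s)\le\sum_ix_{a,i}(s)+m\beta_a\eta+\ell/\eta\qquad\text{for all }s\in\Sc'.
\end{equation}
On both events,
\begin{equation}
\frac1m\sum_ig_i(s)\le\epsilon+2\eta+\frac{2\ell}{\eta\beta m}=\epsilon+4\eta.
\end{equation}
The left side is $\E_a[s]-\E_\G[s]$ for the learned editor. Applying this to $1-s$ gives the other direction. A union bound over $a$ completes the proof.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:forecast}}
\begin{proof}
We use the averaged Bayesian predictor \citep{yang1999}. Put a uniform prior on $\Theta$. Let $\hat P_i$ be the posterior predictive law after $i$ draws, and let $\hat P=\frac1{m+1}\sum_{i=0}^m\hat P_i$. By convexity and the chain rule,
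\begin{equation}
\E\,\KL(\Hh\|\hat P)\le\frac1{m+1}\KL\Big(\Hh^{\otimes(m+1)}\,\Big\|\,\frac1{|\Theta|}\sum_{P\in\Theta}P^{\otimes(m+1)}\Big)\le\xi+\frac{\ln|\Theta|}{m+1}.
\end{equation}
Use $\hat P$ as the forecaster. Since drafts are non-reactive, $L(q^a)=\KL(q^a\|\hat P)$ under every editor.

On the support of $\Hh$, put $\rho=\Hh/\hat P$ and $\psi=\ln\rho-1+1/\rho$. Then $\psi\ge0$, $\ln\rho\le1+\psi$, and $\E_\Hh[\psi]\le\KL(\Hh\|\hat P)$. Using $q^a\le\Hh/\beta_a$ twice,
\begin{equation}
\KL(q^a\|\hat P)=\KL(q^a\|\Hh)+\E_{q^a}[\ln\rho]\le\ln\frac1{\beta_a}+1+\frac{\KL(\Hh\|\hat P)}{\beta_a}.
\end{equation}
Taking expectations gives the result.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:loglinear}}
\paragraph{Construction of the Editor} Let $S_0=0$ and $S_t=S_{t-1}+\phi(Z_t,Y_{<t})$. For a fixed prefix $y_{<t}$, consider independent variables $Z'_i\sim q^u(\cdot\mid y_{<i})$ for $i\le t$, and let $S'_t=\sum_{i\le t}\phi(Z'_i,y_{<i})$. Their joint likelihood ratio against $u=0$ is proportional to $\exp\langle u,S'_t\rangle$. Therefore,
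\begin{equation}
c(z\mid v,y_{<t})=\mathbf{Pr}(Z'_t=z\mid S'_t=v)
\end{equation}
does not depend on $u$. In round $t$, the editor computes $c_t=c(\cdot\mid S_t,Y_{<t})$ and applies $\Swap(c_t\to\G_t)$ to $Z_t$.

\begin{claim}
For every $u$ and $t$, the prefix $Y_{\le t}$ has its law under $\G$. Given $Y_{\le t}=y_{\le t}$, the sum $S_t$ has the law of $S'_t$.
\end{claim}
\begin{proof}
We use induction, with the case $t=0$ trivial. Condition on $Y_{<t}=y_{<t}$. Then $S_{t-1}$ has the law of $S'_{t-1}$. Since $q^u$ is reply-driven, $Z_t$ is independent of $S_{t-1}$ and has law $q^u(\cdot\mid y_{<t})$. So, $(Z_t,S_t)$ has the law of $(Z'_t,S'_t)$, and $Z_t$ has law $c_t$ given $S_t$. By (S2), $Y_t$ has law $\G_t$ given $S_t$. In particular, $Y_t$ is independent of $S_t$ given $Y_{<t}$, so conditioning on $Y_t$ leaves the law of $S_t$ unchanged.
\end{proof}

\paragraph{Proof of (a)} The claim gives $\Pp_{q^u}=\G$. By (S2), the triangle inequality and Lemma~\ref{lem:opt},
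\begin{equation}
\E_{q^u}[N]=\E_{q^u}\sum_t\TV(c_t,\G_t)\le\Opt(q^u)+\E_{q^u}\sum_t\TV(c_t,q^u_t).
\end{equation}
The expectation of $\KL(c_t\|q^u_t)$ is the conditional mutual information
\begin{equation}
\begin{split}
I(Z_t;S_t\mid Y_{<t})&=\Ent(S_t\mid Y_{<t})-\Ent(S_t\mid Z_t,Y_{<t})\\
&=\Ent(S_t\mid Y_{\le t})-\Ent(S_{t-1}\mid Y_{<t}).
\end{split}
\end{equation}
The second line uses the two independence statements in the proof of the claim. It also uses the fact that $S_t$ is a fixed translate of $S_{t-1}$ given $(Z_t,Y_{<t})$. The sum over $t$ telescopes to $\Ent(S_T\mid Y)\le d\ln(2KT+1)$. Pinsker's inequality and Cauchy--Schwarz give Eq.~\eqref{eqn:loglinear}.

\paragraph{Proof of (b)} Round each coordinate of $K\phi$ to a nearest integer, and use the editor from (a) for these features. Let $\tilde q$ be the member of the rounded family with parameter $u/K$. It has the same support as $q^u$, and their exponents differ by at most $R/(2K)$. So, after every history, $\tilde q_t\ge e^{-R/K}q^u_t$, and
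\begin{equation}
\TV(q^u_t,\tilde q_t)\le R/K\le\epsilon/(2T^2).
\end{equation}
The runs on $q^u$ and $\tilde q$ can thus be coupled to differ with probability at most $\epsilon/(2T)$. This proves the parity bound, and it shows that their expected numbers of edits differ by at most $1/2$. By Lemma~\ref{lem:opt}, $\Opt(q^u)$ and $\Opt(\tilde q)$ also differ by at most $1/2$.\qed

\subsection{Proof of Thm.~\ref{thm:lower}}
\paragraph{Construction of the Groups} Let $n=\lfloor T/M\rfloor\ge T/(2M)$, and take $M$ consecutive blocks of $n$ rounds. Label them in time order by the first $M$ pairs $(a,j)\in\{2,\dots,k\}\times\{1,\dots,J\}$ in lexicographic order. Put $\delta_j=10^{j-J-1}$.

Group $1$ drafts independent fair signs. Group $a\ge2$ drafts independent signs whose mean $\gamma_{a,t}$ is $\delta_j/\sqrt n$ on block $(a,j)$ and zero elsewhere. By Lemma~\ref{lem:opt},
\begin{equation}
\Opt(q^a)=\tfrac12\sum_t\gamma_{a,t}\le\tfrac12\sqrt n\sum_{j=1}^J\delta_j\le\sqrt{T/M}/18.
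\end{equation}
These processes are log-linear, with uniform base, feature coordinates $z\operatorname{artanh}(\gamma_{a,t})\in[-1,1]$, and $u$ equal to zero or a coordinate vector. For each block $I$, use the score $s_I(y)=\mathbf 1\{\sum_{t\in I}y_t>0\}$.

Each block carries a much stronger signal than all earlier blocks of its group together. The next claim shows that the editor must therefore pay afresh in every block.

\begin{claim}
If $\Delta(s_I)\le10^{-J-1}$, then the number $N_I$ of edits in block $I$ satisfies $\E_1[N_I]\ge\sqrt n/25$.
\end{claim}
\begin{proof}
Let $I$ have label $(a,j)$. Write $\gamma=\delta_j/\sqrt n$, and
\begin{equation}
X=\sum_{t\in I}Z_t,\qquad X'=\sum_{t\in I}Y_t,\qquad F=2s_I(Y)-1.
\end{equation}
The editor is online, so $F$ depends only on its private randomness and the drafts up to the end of $I$. On these drafts, the likelihood ratio of group $a$ to group $1$ is $\Lambda'\Lambda$. Here $\Lambda=\prod_{t\in I}(1+\gamma Z_t)$, and $\Lambda'$ is the corresponding product over the blocks $(a,i)$ with $i<j$. Therefore,
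\begin{equation}
\label{eqn:split}
\E_a[F]-\E_1[F]=\E_1[(\Lambda-1)F]+\E_1[(\Lambda'-1)\Lambda F].
\end{equation}

Under group $1$, $\Lambda$ and $\Lambda'$ are independent, non-negative and of mean one. Also, $\sum_{i<j}\delta_i^2\le\delta_j^2/99$ and $\delta_j\le1/10$. So, the last term of Eq.~\eqref{eqn:split} is at most
\begin{equation}
\E_1|\Lambda'-1|\le\sqrt{\E_1[(\Lambda')^2]-1}\le\sqrt{e^{\delta_j^2/99}-1}\le0.11\,\delta_j
\end{equation}
in absolute value.

For the first term, expand $\Lambda=1+\gamma X+Q$. Products of distinct sets of signs are orthonormal, so
\begin{equation}
\E_1[Q^2]=(1+\gamma^2)^n-1-n\gamma^2\le e^{\delta_j^2}-1-\delta_j^2\le\delta_j^4.
\end{equation}
Thus $\E_1|Q|\le0.1\,\delta_j$. Since $X'F=|X'|$ and $|X-X'|\le2N_I$, we have
\begin{equation}
XF\ge|X|-2|X-X'|\ge|X|-4N_I.
\end{equation}
Finally, $\E_1[X^2]=n$ and $\E_1[X^4]\le3n^2$, so H\"older's inequality gives $\E_1|X|\ge\sqrt{n/3}\ge0.57\sqrt n$.

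Substituting these estimates in Eq.~\eqref{eqn:split},
\begin{equation}
\E_a[F]-\E_1[F]\ge\delta_j\big(0.36-4\,\E_1[N_I]/\sqrt n\big).
\end{equation}
The left side is at most $2\Delta(s_I)\le0.2\,\delta_j$, because $\delta_j\ge10^{-J}$. Rearranging proves the claim.
\end{proof}

Summing over the blocks gives $\E_1[N]\ge M\sqrt n/25\ge\sqrt{MT}/36$.\qed

\subsection{Proof of Prop.~\ref{prop:memory}}
\begin{proof}
Let $\G$ be uniform on the all-plus and all-minus sequences. The two groups draft the all-plus sequence with probabilities $1/2\pm1/T$, and draft the all-minus sequence otherwise. An aware editor sees the first draft and flips the whole sequence on an event of probability $1/T$. So, $\Opt(q^a)\le1$.

Let $s(y)$ be the fraction of plus signs in $y$. For a blind editor, let $f_+$ and $f_-$ be the means of $s(Y)$ on the two possible draft sequences. Then $\Delta(s)=(2/T)|f_+-f_-|$, so $\Delta(s)\le1/T$ forces $f_+-f_-\le1/2$. Averaged over the two groups, the expected number of edits is $\frac T2(1-f_++f_-)\ge T/4$.
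\end{proof}

\end{document}
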